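\documentclass[acmsmall, screen, nonacm]{acmart}

\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\term}[1]{\textit{\textbf{#1}}}

\begin{document}

\title{Scheduling Optimally via Deferral When Guaranteeing Subadditive Services to Overlapping Groups of Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A shared server is often expected to guarantee service to groups of flows, such as tenants or traffic types, as well as to individual flows. One served task can then count toward several guarantees, so adding the guarantees up no longer decides schedulability. We find the exact schedulability condition for a slot-timed, constant-capacity, initially empty server when each flow has an arbitrary min-plus service and each group has a subadditive one, such as a concave service curve. The groups may overlap in any way. We also show that one greedy scheduler keeps every such set of guarantees that any scheduler, even a clairvoyant one, can keep for all arrivals.

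Checking the condition is coNP-hard in general, but when the groups form a hierarchy it reduces to a max-plus recursion. Subadditivity cannot be dropped: every other service curve of at most linear growth makes the condition insufficient in some hierarchy. Nevertheless, for hierarchies with arbitrary service curves and divisible tasks, the condition is sufficient at eight times the capacity, whatever the depth. Finally, we determine how much capacity is missing from the admission rule of hierarchical link sharing, under which each class's curve covers the sum of its children's. If the groups' curves are subadditive, twice the capacity guarantees every class, and no smaller constant does. For arbitrary curves and divisible tasks, the worst-case factor at depth $h$ is $\Theta(\log h)$.
\end{abstract}

\maketitle

\section{Introduction}\label{S:introduction}

If a server promises service to each of its flows, and also to groups of them, when can it keep every promise, and how should it schedule? For flows alone the answer is classical: add up the promises, and serve earliest-deadline-first (EDF). With groups, it is not clear what should be added, as the following example shows.

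\begin{example}\label{Ex:tenant}
A $c$-task-per-slot server carries three flows. Flows $1$ and $2$ belong to one tenant. Flow~$1$ has no guarantee of its own. Flow~$2$ has the service curve $c\min\{t,10\}$, and so does the tenant as a whole. Flow~$3$ has the curve $c\max\{t-10,0\}$. The tenant's curve is the sum of its flows' curves, and the curves of the tenant and flow~$3$ sum to $ct$, so nothing appears to be oversold. Now let flows $1$ and $3$ each send $10c$ tasks in slot~$0$, and let flow~$2$ send $10c$ tasks in slot~$10$. The tenant's guarantee makes flow~$1$'s tasks due by time $10$, and the other tasks are due by time $20$. So $30c$ tasks must be served in $20$ slots. One burst allowance has been claimed twice, first by the tenant and then by its flow.
\end{example}

Adding up all of the curves errs in the other direction, since $h$ nested groups that are each promised rate $r$ need capacity $r$ and not $hr$. In this paper, we determine how guarantees to flows and groups combine on an initially empty server. Our contributions are the following.

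\begin{itemize}
\item {\bf Finding the Schedulability Condition:} We define a joint spectrum, which counts the tasks that the guarantees together can force into an interval. For arbitrary min-plus services to flows and subadditive services to arbitrarily overlapping groups, the guarantees can be kept if and only if this count never exceeds the interval's capacity.

\item {\bf Scheduling Optimally:} Under the same assumptions, one greedy rule keeps the guarantees whenever any scheduler can. It never evaluates the condition, which is coNP-hard to check.

\item {\bf Solving Hierarchies:} When any two groups are nested or disjoint, we compute the joint spectrum by a max-plus recursion, for arbitrary min-plus services.

\item {\bf Going Beyond Subadditivity:} Among service curves of at most linear growth, the subadditive ones are exactly those that a group can carry without ever making the condition inexact. For hierarchies with arbitrary curves and divisible tasks, the condition still determines the required capacity within a factor of $8$.

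\item {\bf Pricing the Link-Sharing Rule:} The rule that misled us in Example~\ref{Ex:tenant} understates the required capacity by a worst-case factor of $2$ for subadditive group curves. For arbitrary curves, divisible tasks, and depth $h$, the factor lies between $H_h$ and $8H_h$, where $H_h=1+\frac12+\cdots+\frac1h$.
\end{itemize}

\subsection{From Flows to Groups}

Exact conditions for meeting per-flow deadlines on one server were given in \cite{Georgiadis:1997, Liebeherr:1996}. Service curves \cite{Cruz:1995} express more general guarantees, and \cite{Sariowan:1999} showed how to meet them by EDF. Our starting point is the framework of Xu and Andersland \cite{Xu:2026}, in which a flow's guarantee may be any map from its arrivals to the departures that it is owed. They attach to each such map a spectrum, prove that flows are schedulable exactly when their spectra sum to at most the capacity, and show that every such map is dominated by the min-plus service with the same spectrum. They also aggregate flows into classes, but only to simplify the choice of a schedule. Their classes carry no guarantees.

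Once groups do carry guarantees, a scheduler must decide which task to spend on a group's behalf. It should prefer a task that is urgent for its own flow, and also a task that helps many groups. These preferences conflict, and the second alone is a hitting-set problem. We show that the second can be ignored. Our proof begins with the usual busy-interval argument for EDF and then changes the arrivals. It deletes the tasks that our scheduler did not serve, and it delays those served only for a group's sake until the slot in which they were served. On the new arrivals, every scheduler is forced to serve everything. The property of subadditive services that we use is the one behind greedy shapers \cite{Chang:2000, Boudec:2001, Chang:2002}.

\subsection{Hierarchical Link Sharing}

Nested groups have been studied since the link-sharing model of \cite{Floyd:1995}. When every guarantee is a rate, it is enough for each class's rate to cover the sum of its children's, and schedulers for this case include \cite{Bennett:1997, Luangsomboon:2021}. The work closest to ours is that of Stoica, Zhang, and Ng \cite{Stoica:2000}, who gave every class a service curve and imposed the same rule on the curves. They observed that the curves of all classes cannot then always be met together, and Example~\ref{Ex:tenant} is a version of their observation. Their H-FSC scheduler therefore guarantees the leaves and only approximates the interior classes.

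To our knowledge, no exact condition for guaranteeing the interior classes as well has been given, for hierarchies or for overlapping groups. Our schedulers meet service curves in the strong form used in \cite{Cruz:1995, Stoica:2000}. We do not address the other goal of \cite{Stoica:2000}, the fair division of excess capacity.

Section~\ref{S:model} sets out the model. Section~\ref{S:spectrum} defines the joint spectrum, and Section~\ref{S:deferral} presents the optimal scheduler. Sections~\ref{S:hierarchies}, \ref{S:general}, and \ref{S:rule} treat hierarchies, general service curves, and the link-sharing rule. The proofs for Sections~\ref{S:spectrum}--\ref{S:rule} are in Appendices~\ref{A:spectrum}--\ref{A:rule}.

\section{The Service Model}\label{S:model}

We use the model of \cite{Xu:2026}, started from empty buffers. Slot $t\in\mb{N}=\{0,1,2,\ldots\}$ is the interval $[t,t+1)$. At the beginning of a slot, any finite number of unit-sized tasks may arrive from each flow $\omega\in\Omega=\{1,\ldots,n\}$. The server then serves at most $c$ queued tasks, in order of arrival within each flow. For $\Gamma\subseteq\Omega$, let $q_j^\Gamma$ and $d_j^\Gamma$ count the tasks from flows in $\Gamma$ that, respectively, arrive and are served during $[0,j)$. We omit $\Gamma$ when it is understood, and write $y^+$ for $\max\{y,0\}$. If $d_l^\Gamma=q_l^\Gamma$, we call $l$ an \term{empty time} of $\Gamma$. Time $0$ is always one.

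A scheduler is \term{causal} if it uses only the arrivals so far, and \term{clairvoyant} if it may use future arrivals too. When we say that tasks are \term{divisible}, the amounts served and the capacity may be real numbers. Otherwise they are integers.

\begin{definition}\label{D:system}
A \textbf{system} is a family $\mc{G}$ of non-empty subsets of $\Omega$, called \textbf{classes}, that includes every singleton, together with a matrix $S^\Gamma=[s_{ij}^\Gamma]_{i,j\in\mb{N}}$ for each class. The entries lie in $\mb{N}$, are non-decreasing in $j$ and non-increasing in $i$, and vanish for $i\geq j$. A class with two or more flows is a \textbf{group}, and we identify each singleton with its flow.
\end{definition}

These are the spectral matrices of \cite{Xu:2026} for empty buffers, with finite entries. A flow whose matrix is zero is \term{best-effort}. If $s_{ij}=v_{(j-i)^+}$, we say that the class has \term{service curve} $v$.

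\begin{definition}\label{D:guarantee}
Class $\Gamma$ is \textbf{guaranteed} its service at time $j$ if
\begin{equation}\label{E:guarantee}
d_j^\Gamma\geq q_l^\Gamma+s_{lj}^\Gamma \quad\text{for some } l\leq j.
\end{equation}
It is \textbf{firmly guaranteed} its service if $l$ can be chosen to be an empty time of $\Gamma$. A scheduler (firmly) guarantees the system if this holds for all classes, all times, and all arrivals. The system is \textbf{schedulable} if some causal scheduler guarantees it.
\end{definition}

Condition (\ref{E:guarantee}) is the min-plus service $\boldsymbol{d}\geq\boldsymbol{q}\otimes S$, applied to the class's aggregate. It does not say which flows of a group are to be served. For service curves, the firm version is the definition used in \cite{Cruz:1995, Stoica:2000}. We prove our lower bounds for ordinary guarantees and our upper bounds for firm ones, so every result holds for both.

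\begin{definition}\label{D:subadditive}
A matrix $S$ is \textbf{subadditive} if $s_{ik}\leq s_{ij}+s_{jk}$ whenever $i\leq j\leq k$.
\end{definition}

For a service curve, this says that $v_{k+l}\leq v_k+v_l$. Rates, token-bucket curves, and all other concave curves are subadditive. A non-zero subadditive curve has $v_1\geq1$, so the notion suits servers that serve many tasks per slot. Curves with a positive latency are not subadditive. Flows may have such curves throughout the paper, and groups that have them are treated in Section~\ref{S:general}.

\section{The Joint Spectrum}\label{S:spectrum}

How many tasks can the guarantees force into an interval $[i,j)$? A \term{pattern} $x$ on $[i,j)$ places a finite number of tasks from each flow in each slot of the interval. Let $x^\Gamma[l,k)$ count the tasks from flows in $\Gamma$ that it places in $[l,k)$. We say that class $\Gamma$ \term{drains} at time $k\in(i,j]$ if
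\begin{equation}\label{E:drain}
x^\Gamma[l,k)\leq s_{lk}^\Gamma \quad\text{for all } l\in[i,k).
\end{equation}
If the pattern's tasks are the only arrivals, (\ref{E:drain}) makes every term on the right of (\ref{E:guarantee}) at time $k$ at least $q_k^\Gamma$. The class's buffers must therefore be empty at time $k$. This suggests the following definition.

\begin{definition}\label{D:joint}
A pattern is \textbf{forcing} if, whenever it places a task from flow $\omega$ in slot $t$, some class containing $\omega$ drains at some time $k>t$. The \textbf{joint spectral value} $\lambda_{ij}$ is the largest number of tasks in a forcing pattern on $[i,j)$, and is $0$ if $i\geq j$. These values form the system's \textbf{joint spectrum}.
\end{definition}

The tasks covered by one class number at most $s_{ij}^\Gamma$, so $\lambda_{ij}\leq\sum_{\Gamma\in\mc{G}}s_{ij}^\Gamma$. When there are no groups, a burst from every flow in slot $i$ attains this bound, and the joint spectrum is the sum of spectra that appears in \cite{Xu:2026}. When all services are curves, $\lambda_{ij}$ depends only on $j-i$, and we write $\lambda_t$ for $\lambda_{0t}$.

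\begin{theorem}\label{T:necessary}
If any scheduler guarantees a system at capacity $c$, even a clairvoyant one with divisible tasks, then
\begin{equation}\label{E:condition}
\lambda_{ij}\leq c(j-i) \quad\text{for all } i<j.
\end{equation}
\end{theorem}

\section{Deferral Scheduling}\label{S:deferral}

In this section, we define a scheduler that serves flows ahead of time, as EDF does, but serves groups only at the last moment. We then show that it makes (\ref{E:condition}) sufficient when the groups' services are subadditive.

\subsection{Definition}

Suppose that the $m$th task of flow $\omega$ arrives in slot $r$. Its \term{deadline} is the least $j>r$ such that
\begin{equation}\label{E:deadline}
q_l^\omega+s_{lj}^\omega\geq m \quad\text{for every empty time } l\leq r \text{ of } \omega,
\end{equation}
or $\infty$ if there is no such $j$. Deadlines are known on arrival and are non-decreasing along each flow. We order all tasks by deadline, breaking ties by flow and then by order of arrival.

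Groups assign no deadlines. Instead, in slot $t$, group $\Gamma$ has an \term{allowance}
\begin{equation}\label{E:allowance}
w^\Gamma:=\max_l\,\bigl(q_{t+1}^\Gamma-q_l^\Gamma-s_{l,t+1}^\Gamma\bigr)^+,
\end{equation}
where $l$ ranges over the empty times $l\leq t$ of $\Gamma$. This is the number of tasks that the group can afford to leave unserved.

\begin{definition}\label{D:deferral}
In each slot, the \textbf{deferral scheduler} does the following.
\begin{enumerate}
\item It scans the queued tasks from last to first in the deadline order. It marks a task \textbf{deferred} if every group $\Gamma$ containing the task's flow has so far had fewer than $w^\Gamma$ tasks deferred. Otherwise it marks the task \textbf{mandatory}.
\item It serves the mandatory tasks. It then serves deferred tasks, from first to last, until $c$ tasks have been served in all or none remain.
\end{enumerate}
\end{definition}

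Once a task is marked mandatory, so is every earlier queued task from its flow. The scheduler therefore respects the order within flows. If there are no groups, it is EDF.

\subsection{Optimality}

Our main result is that this scheduler cannot be beaten.

\begin{theorem}\label{T:main}
Suppose that every group's matrix is subadditive. The flows' matrices and the overlaps among groups are arbitrary. Then, for any integer capacity $c\geq1$, the following are equivalent:
\begin{enumerate}
\item some clairvoyant scheduler guarantees the system, with divisible tasks;
\item the joint spectrum satisfies (\ref{E:condition});
\item the deferral scheduler firmly guarantees the system.
\end{enumerate}
In particular, the system is schedulable if and only if (\ref{E:condition}) holds.
\end{theorem}

On a particular arrival sequence, the scan can be wasteful. It may mark one task in each of many groups when a single task common to them all would do. But the system has to be guaranteed for all arrivals, including those in which the common task is absent. The theorem says that this reasoning can be applied to a whole interval at once, together with all of the flows' deadlines.

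The combinatorial difficulty does not disappear. It moves from the scheduler to the admission test.

\begin{theorem}\label{T:hard}
Deciding whether a system is schedulable is coNP-hard, even if every class has either the service curve $v_t=0$ or the service curve $v_t=t$.
\end{theorem}

\section{Hierarchies}\label{S:hierarchies}

A system is a \term{hierarchy} if any two classes are nested or disjoint. The \term{children} of a group are its maximal proper subclasses, and they partition it. The \term{top classes} are the maximal classes, and they partition $\Omega$. The \term{depth} is the largest number of classes that contain one flow. In this section, we compute the joint spectrum of a hierarchy. Subadditivity is not assumed.

\subsection{Cascades}

In Example~\ref{Ex:tenant}, the tenant claimed its service first, and a flow inside it claimed service afterward. The tenant used a different flow for its claim, so it left the second claim intact. In a hierarchy, some largest forcing pattern always has this form.

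\begin{definition}\label{D:cascade}
A \textbf{cascade} on $[i,j)$ is a family $\mc{C}\subseteq\mc{G}$, with an integer time $k_\Gamma\in[i,j]$ for each member, such that:
\begin{enumerate}
\item every member has a \textbf{private flow}, one that lies in no smaller member; and
\item $k_\Gamma\leq k_{\Gamma'}$ whenever member $\Gamma$ contains member $\Gamma'$.
\end{enumerate}
Let $i_\Gamma$ be the time of the smallest member that properly contains $\Gamma$, or $i$ if there is none. The \textbf{interval} of $\Gamma$ is $[i_\Gamma,k_\Gamma)$, and the cascade's \textbf{value} is $\sum_{\Gamma\in\mc{C}}s^\Gamma_{i_\Gamma k_\Gamma}$.
\end{definition}

\subsection{The Recursion}

To maximize the value, we keep two quantities for each class. The first, $\lambda^\Gamma_{ij}$, is the best value of a cascade inside $\Gamma$. The second, $\kappa^\Gamma_{ij}$, is the best value when some flow of $\Gamma$ must be left outside every member, so that an enclosing group can use it as its private flow.

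\begin{theorem}\label{T:recursion}
In a hierarchy, $\lambda_{ij}$ is the largest value of a cascade on $[i,j)$. It equals the sum of $\lambda^\Gamma_{ij}$ over the top classes. For a flow, $\lambda^\omega_{ij}=s^\omega_{ij}$ and $\kappa^\omega_{ij}=0$. For a group $\Gamma$, with $\Gamma'$ ranging over its children,
\begin{align}
\kappa^\Gamma_{ij}&=\sum_{\Gamma'}\lambda^{\Gamma'}_{ij}-\min_{\Gamma'}\bigl(\lambda^{\Gamma'}_{ij}-\kappa^{\Gamma'}_{ij}\bigr),\label{E:kappa}\\
\lambda^\Gamma_{ij}&=\max\Bigl\{\sum_{\Gamma'}\lambda^{\Gamma'}_{ij},\ \max_{i\leq k\leq j}\bigl(s^\Gamma_{ik}+\kappa^\Gamma_{kj}\bigr)\Bigr\}.\label{E:lambda}
\end{align}
\end{theorem}

For service curves, the recursion gives $\lambda_1,\ldots,\lambda_T$ in $O(nT^2)$ operations. It is simplest when the group contains a best-effort flow as a child. The minimum in (\ref{E:kappa}) is then zero, and
\begin{equation}\label{E:maxplus}
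\lambda^\Gamma_{ij}=\max_{i\leq k\leq j}\Bigl(s^\Gamma_{ik}+\sum_{\Gamma'}\lambda^{\Gamma'}_{kj}\Bigr).
\end{equation}
So spectra add across siblings and combine down the hierarchy by max-plus multiplication. For instance, take $h$ nested groups that each have a best-effort child, with no other guarantees, and give them the token-bucket curves $\sigma_m+rt$ for $t\geq1$, $m=1,\ldots,h$. Then $\lambda_t=rt+\sigma_1+\cdots+\sigma_h$ for $t\geq h$. The rate is paid once, but every burst is paid separately.

\section{General Service Curves}\label{S:general}

We now ask what happens when a group's service is not subadditive. Throughout this section and the next, all services are service curves.

\subsection{The Role of Subadditivity}

A group with a subadditive curve can be served at the last moment without ever needing more, in an interval, than its curve allows. Any other group may have to be served early, and that service may turn out to be wasted. The next theorem shows that this can always be arranged. Its growth assumption excludes only curves that no finite capacity can guarantee.

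\begin{theorem}\label{T:boundary}
Let $v$ be a service curve with $\sup_{t\geq1}v_t/t<\infty$ that is not subadditive. There are a capacity $c$ and a hierarchy, with four flows and a single group whose curve is $v$, that satisfy (\ref{E:condition}) but cannot be guaranteed by any scheduler, even a clairvoyant one with divisible tasks.
\end{theorem}

\subsection{Paced Scheduling}

Although the condition is no longer exact, it is never far off in a hierarchy. To show this, we let each class's claims become eligible early but gradually. Eligibility is also used, for leaves, in \cite{Stoica:2000}. Let tasks be divisible. For a class with curve $v$, define the \term{pacing curve}
\begin{equation}\label{E:pace}
g(z):=\max_{u\in\mb{N},\,u\geq1}\ v_u\min\bigl\{1,(4z/u-1)^+\bigr\}, \qquad z\geq0 \text{ real}.
\end{equation}
The $u$th term rises linearly from $0$ at $z=u/4$ to $v_u$ at $z=u/2$. Hence $g$ is non-decreasing, $g(0)=0$, and $g(u/2)\geq v_u$ for all $u\in\mb{N}$.

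In slot $t$, for each $j>t$, the class's \term{own need} is
\begin{equation}\label{E:own}
o_j:=\Bigl(\min\Bigl\{q_{t+1},\ \min_l\bigl(q_l+\min\{g(t+1-l),v_{j-l}\}\bigr)\Bigr\}-d_t\Bigr)^+,
\end{equation}
where $l$ ranges over its empty times $l\leq t$. Its \term{total need} is
\begin{equation}\label{E:total}
p^\Gamma_j:=\max\Bigl\{o^\Gamma_j,\ \sum_{\Gamma'}p^{\Gamma'}_j\Bigr\},
\end{equation}
where $\Gamma'$ ranges over its children, if it has any. We treat the server as a root whose children are the top classes and whose own need is zero. Total needs are non-decreasing in $j$ and never exceed the amount queued.

\begin{definition}\label{D:paced}
In each slot, the \textbf{paced scheduler} allots the root as much service as the capacity and the queued tasks permit. Working downward, each node divides its allotment among its children so that no child gets more than it has queued and, for every $j>t$, either each child $\Gamma'$ gets at least $p^{\Gamma'}_j$ or each gets at most $p^{\Gamma'}_j$.
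\end{definition}

Such a division exists. The vectors of the children's total needs increase with $j$. Precede them by zero, follow them by their limit and then by the vector of queued amounts, and join consecutive vectors by segments. Then take the point on this path whose coordinates sum to the allotment. This is the max-slack rule of \cite{Xu:2026}, applied at every node.

\begin{theorem}\label{T:paced}
Let a hierarchy of any depth, with arbitrary service curves, satisfy (\ref{E:condition}) for some real $c>0$. With divisible tasks, the paced scheduler firmly guarantees it at capacity $8c$. With indivisible tasks, a causal scheduler firmly guarantees it at capacity $\lceil8c\rceil+n$.
\end{theorem}

Together with Theorem~\ref{T:necessary}, this places the least capacity for divisible tasks between $\sup_t\lambda_t/t$ and eight times that value. We do not know the best constant.

\section{The Link-Sharing Rule}\label{S:rule}

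\subsection{The Price of the Rule}

A hierarchy satisfies the \term{link-sharing rule} at capacity $c$ if each group's curve is at least the sum of its children's curves, and the top classes' curves sum to at most $ct$ for every $t$. This is the admission rule of \cite{Stoica:2000}. The preceding results tell us how much more capacity it takes to guarantee every class that the rule admits.

\begin{theorem}\label{T:rule}
Consider hierarchies of depth at most $h$ that satisfy the link-sharing rule at an integer capacity $c\geq1$.
\begin{enumerate}
\item[(a)] If every group's curve is subadditive, the deferral scheduler firmly guarantees the hierarchy at capacity $2c$. For every $h$, some such hierarchy requires capacity at least $(2-1/h)c$.
\item[(b)] For arbitrary curves and divisible tasks, the paced scheduler firmly guarantees the hierarchy at capacity $8H_hc$. For every $h$, some such hierarchy requires capacity at least $H_hc$.
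\end{enumerate}
Both lower bounds hold even for clairvoyant schedulers with divisible tasks.
\end{theorem}

The lower bound in (a) uses only curves with two linear pieces, the kind used in H-FSC.

\subsection{Revisiting Example~\ref{Ex:tenant}}

\begin{example}
In Example~\ref{Ex:tenant}, let $c$ be even. Flow~$1$ is best-effort, so (\ref{E:maxplus}) applies to the tenant, and
\[
\lambda_t=\max_{0\leq k\leq t}\bigl(c\min\{k,10\}+c\min\{t-k,10\}\bigr)+c(t-10)^+=c\min\{t,20\}+c(t-10)^+.
\]
The ratio $\lambda_t/t$ peaks at $t=20$, where it is $3c/2$. The tenant's curve is concave, so by Theorem~\ref{T:main}, capacity $3c/2$ is necessary and sufficient.

Consider the arrivals of Example~\ref{Ex:tenant} at this capacity. In each of the first ten slots, the tenant's allowance falls by $c$, so $c$ tasks from flow~$1$ are mandatory. The other $c/2$ units of capacity go to flow~$3$, whose tasks have finite deadlines. In the next ten slots nothing is mandatory, and the remaining $15c$ tasks are served by EDF, just in time. Without flow~$1$, capacity $c$ would suffice. A flow with no guarantee of its own has thus raised the required capacity by half.
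\end{example}

Two cases remain outside our results. We give no sufficient condition for overlapping groups whose services are not subadditive. We also start from empty buffers and construct one optimal scheduler, whereas \cite{Xu:2026}, for flows alone, describes every feasible schedule in every state. We leave such a description for groups open.

\numberwithin{equation}{section}
\appendix

\section{A Proof for Section~\ref{S:spectrum}}\label{A:spectrum}

\begin{proof}[Proof of Theorem~\ref{T:necessary}]
Let the arrivals be exactly the tasks of a largest forcing pattern on $[i,j)$, and suppose that $\Gamma$ drains at $k$. For $l\in[i,k)$, (\ref{E:drain}) gives $q_l+s_{lk}\geq q_k$. The same holds for $l=k$. It also holds for $l<i$, because then $q_l=q_i=0$ and $s_{lk}\geq s_{ik}$. So (\ref{E:guarantee}) implies $d_k^\Gamma=q_k^\Gamma$. Since the pattern is forcing, all $\lambda_{ij}$ of its tasks are served during $[i,j)$, and (\ref{E:condition}) follows.
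\end{proof}

\section{Proofs for Section~\ref{S:deferral}}\label{A:deferral}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Clearly (3) implies (1), and Theorem~\ref{T:necessary} shows that (1) implies (2). We show that if (3) fails, so does (2).

\emph{Step 1: Locating a failure.} A flow is firmly guaranteed its service at time $j$ if none of its tasks with deadline at most $j$ is still queued at that time. Indeed, either $j$ is an empty time, or task $d_j+1$ arrived before $j$ and has a later deadline. In the second case, (\ref{E:deadline}) gives an empty time $l<j$ with $q_l+s_{lj}\leq d_j$. Likewise, by (\ref{E:allowance}), a group is firmly guaranteed its service at time $t+1$ if at most $w^\Gamma$ of its tasks are left after slot $t$.

Call slot $t$ \emph{overloaded} if more than $c$ of the tasks queued in it are mandatory or have deadline $t+1$. Until the first overloaded slot, the scheduler serves all such tasks, so all classes are firmly guaranteed their services. If (3) fails, there are therefore arrivals for which a first overloaded slot, $j-1$, exists.

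Call a task \emph{urgent} if its deadline is at most $j$. For the analysis, let slot $j-1$ serve exactly the queued tasks that are mandatory or urgent, although this exceeds the capacity. Let $i\leq j-1$ be the latest time at which no urgent task is left over from earlier slots. Time $0$ qualifies, so $i$ exists.

After each slot in $[i,j-1)$, an urgent task remains, and it must have been marked deferred. So the slot serves $c$ tasks, and every deferred task that it serves is urgent. Let $X$ be the set of tasks served during $[i,j)$. Then $|X|>c(j-i)$, and every non-urgent task in $X$ was mandatory when it was served.

\emph{Step 2: Building a pattern.} Place each non-urgent task of $X$ in the slot in which it was served. Place each urgent task of $X$ in slot $l$, where $l$ is the last empty time of its flow that is no later than its arrival slot. Call the result $x$. No task is placed later than it was served.

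Because deadlines are non-decreasing along a flow, we have the following fact.
\begin{itemize}
\item[($*$)] If flow $\omega$ has no urgent task left over at time $k$, and an urgent task of $\omega$ arrives in slot $k$ or later, then $k$ is an empty time of $\omega$.
\end{itemize}
The urgent tasks of $X$ arrive in slot $i$ or later, so ($*$) with $k=i$ shows that $x$ is a pattern on $[i,j)$. It remains to show that $x$ is forcing, since then $\lambda_{ij}\geq|X|>c(j-i)$.

\emph{Step 3: Non-urgent tasks.} Consider a non-urgent task of $X$, from flow $\omega$, served in slot $k-1$. It was mandatory, so when it was scanned, some group $\Gamma\ni\omega$ already had $w^\Gamma$ deferred tasks. These come later in the deadline order, so they are non-urgent and are not served in this slot. All other queued tasks of $\Gamma$ are mandatory. Hence $\Gamma$ has exactly $w^\Gamma$ tasks left at time $k$, and none is urgent. By (\ref{E:allowance}),
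\begin{equation}\label{E:tight}
d_k^\Gamma\leq q_{l'}^\Gamma+s_{l'k}^\Gamma \quad\text{for every empty time } l'<k \text{ of } \Gamma.
\end{equation}

Fix $l\in[i,k)$. Since $\Gamma$ is firmly guaranteed its service at time $l$, there is an empty time $l'\leq l$ with $d_l\geq q_{l'}+s_{l'l}$. Using (\ref{E:tight}) and subadditivity,
\[
d_k-d_l\leq s_{l'k}-s_{l'l}\leq s_{lk}.
\]
Every task of $\Gamma$ that $x$ places in $[l,k)$ was served during $[l,k)$. For a non-urgent task this holds by construction. An urgent task placed before $k$ must, by ($*$), have arrived before $k$. It is not left over at time $k$, so it was served before $k$, and no earlier than its placement. Thus $x^\Gamma[l,k)\leq d_k-d_l\leq s_{lk}$, and $\Gamma$ drains at $k$, as required.

\emph{Step 4: Urgent tasks.} Consider a flow $\omega$ with urgent tasks in $X$. If it also has a non-urgent task in $X$, served in slot $k-1$, then its urgent tasks were served no later. They are placed before $k$, and the group found in Step~3 covers them.

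Otherwise, all of $\omega$'s tasks in $X$ are urgent. Fix $l\in[i,j)$, and let $l'\geq l$ be the first slot in which $x$ places any of them, if there is one. Then $l'$ is an empty time of $\omega$, and the tasks placed in $[l,j)$ all arrived in slot $l'$ or later. Their indices $m$ therefore exceed $q_{l'}$. Their deadlines are at most $j$, so by (\ref{E:deadline}), $m\leq q_{l'}+s_{l'j}$. Hence $x^\omega[l,j)\leq s_{l'j}\leq s_{lj}$, and $\omega$ itself drains at $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:hard}]
An induced matching in a graph is a set of disjoint edges, no two of which are joined by another edge. Deciding whether a bipartite graph has an induced matching of a given size is NP-complete \cite{Cameron:1989}. Given a bipartite graph, take one side as $\Omega$. Make the neighborhood of each non-isolated vertex on the other side a class with curve $v_t=t$, and give all remaining singletons the zero curve. Let $m$ be the largest size of an induced matching. We show that the system is schedulable if and only if $c\geq m$.

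Place one task in slot $0$ from each flow of a largest induced matching. The class matched to each such flow contains no other task, so it drains at time $1$. Thus $\lambda_{01}\geq m$, and $c\geq m$ is necessary.

Conversely, suppose that all guarantees hold at time $t$. Each class then needs at most one task in slot $t$ for (\ref{E:guarantee}) to hold at time $t+1$. Serving everything would suffice, so we can choose a coordinatewise minimal service vector that suffices. By minimality, every served task is the only task served in some class with a non-zero curve. These tasks and classes form an induced matching, so at most $m$ tasks are served.
\end{proof}

\section{Proofs for Section~\ref{S:hierarchies}}\label{A:hierarchies}

The following lemma is used here and in Appendix~\ref{A:general}.

\begin{lemma}\label{L:cover}
In a hierarchy, let $\mc{B}$ be a set of pairs $(\Gamma,k)$ with $\Gamma\in\mc{G}$ and $k\in(i,j]$, and let $R$ be the union of the sets $\Gamma\times[i,k)$ over these pairs. There is a cascade on $[i,j)$ whose pairs $(\Gamma,k_\Gamma)$ lie in $\mc{B}$, whose intervals are non-empty, and whose sets $\Gamma\times[i_\Gamma,k_\Gamma)$ partition $R$.
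\end{lemma}

\begin{proof}
Take a minimal subset of $\mc{B}$ with the same union. By minimality, each class occurs in it at most once, and a proper subclass of a member has a strictly later time than the member. Each member has a private flow, since otherwise its set would be covered by those of smaller members. So the subset is a cascade. For any flow, the members containing it form a chain, and their intervals are consecutive, starting at $i$ and ending at the latest of their times. This gives the partition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:recursion}]
Given a forcing pattern $x$ on $[i,j)$, apply Lemma~\ref{L:cover} to all pairs $(\Gamma,k)$ such that $\Gamma$ drains at $k$. Every task lies in $R$, so by (\ref{E:drain}) the number of tasks is
\[
\sum_{\Gamma\in\mc{C}}x^\Gamma[i_\Gamma,k_\Gamma)\leq\sum_{\Gamma\in\mc{C}}s^\Gamma_{i_\Gamma k_\Gamma}.
\]

Conversely, given a cascade, for each member $\Gamma$ with a non-empty interval, place $s^\Gamma_{i_\Gamma k_\Gamma}$ tasks from one of its private flows in slot $i_\Gamma$. The private flows of larger members lie outside $\Gamma$, and smaller members place their tasks in slot $k_\Gamma$ or later. So $x^\Gamma[l,k_\Gamma)$ equals $s^\Gamma_{i_\Gamma k_\Gamma}\leq s^\Gamma_{lk_\Gamma}$ for $l\leq i_\Gamma$, and is zero for $l>i_\Gamma$. Hence $\Gamma$ drains at $k_\Gamma$, and the pattern is forcing. This proves the first claim.

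A cascade splits into independent cascades inside the top classes, which gives the second claim. The values for a flow are immediate. A cascade inside a group $\Gamma$ that does not have $\Gamma$ as a member splits into independent cascades inside the children. It leaves a flow outside every member exactly when one of these does, which gives (\ref{E:kappa}) and the first term of (\ref{E:lambda}). A cascade that has $\Gamma$ as a member, with time $k$, consists of $\Gamma$ and a cascade on $[k,j)$ that leaves some flow of $\Gamma$ outside every member. This gives the second term.
\end{proof}

\section{Proofs for Section~\ref{S:general}}\label{A:general}

\begin{proof}[Proof of Theorem~\ref{T:boundary}]
Choose $k,l\geq1$ with $v_{k+l}>v_k+v_l$, and let $L=k+l+1$ and $\sigma=v_L$. By a \emph{step} of height $y$ and delay $D$, we mean the curve that is $0$ for $t<D$ and $y$ for $t\geq D$. A burst of $y$ tasks from an otherwise silent flow with this curve must be served within $D$ slots.

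Let $\Gamma=\{1,2\}$ have curve $v$. Let flow~$1$ be best-effort, and give flow~$2$ a step of height $\sigma$ and delay $l+1$. By (\ref{E:maxplus}), $\lambda^\Gamma_l=v_l$, $\lambda^\Gamma_L=v_k+\sigma$, and $\lambda^\Gamma_t\leq v_t+\sigma$. So there is an integer $C\geq1$ with $\lambda_t^\Gamma\leq Ct$ for all $t$. Let $c=C(L+1)$ and $y_t=ct-\lambda^\Gamma_t\geq0$. If $t\leq L$ and $t<t'$, then
\[
y_{t'}\geq CL(t+1)\geq ct\geq y_t.
\]
Give flow~$3$ a step of height $y_l$ and delay $l$, and flow~$4$ a step of height $y_L-y_l$ and delay $L$. These two curves sum to at most $y_t$ for every $t$, so (\ref{E:condition}) holds by Theorem~\ref{T:recursion}.

Now let $v_{k+l}$ tasks from flow~$1$ and $y_L-y_l$ tasks from flow~$4$ arrive in slot $0$. Let $\sigma$ tasks from flow~$2$ and $y_l$ tasks from flow~$3$ arrive in slot $k$. By (\ref{E:guarantee}), the group must receive $v_{k+l}$ units of service by time $k+l$. During $[k,k+l)$, flow~$3$ takes $y_l=cl-v_l$ units, which leaves at most $v_l$ for the group. So during $[0,k)$ the group receives at least $v_{k+l}-v_l>v_k$ units, all of them for flow~$1$. But flows $2$, $3$, and $4$ must receive $\sigma+y_L=cL-v_k$ units by time $L$. The total exceeds $cL$.
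\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:paced}]
Let tasks be divisible, and suppose that, at capacity $8c$, some class is not firmly guaranteed its service at time $j$. We construct a cascade that violates (\ref{E:condition}).

\emph{Step 1: A busy interval.} Call a class \emph{clear} at time $k\leq j$ if it has an empty time $l\leq k$ with
\begin{equation}\label{E:clear}
d_k\geq q_l+\min\{g(k-l),v_{j-l}\}.
\end{equation}
All classes are clear at time $0$. Since $g(j-l)\geq v_{j-l}$, a class that is clear at time $j$ is firmly guaranteed its service at that time. So there is a last time $i<j$ at which all classes are clear. Let $L=j-i$.

By (\ref{E:own}), a class that receives at least $o_j$ in slot $t$ is clear at time $t+1$. By (\ref{E:total}) and Definition~\ref{D:paced}, if a node receives at least its total need $p_j$, so do its children, and all classes within it are clear at time $t+1$. Hence, in every slot of $[i,j)$, the root receives less than its total need. This need is at most the amount queued, so the root receives exactly $8c$.

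\emph{Step 2: Assigning the service to a cascade.} Call $(\Gamma,k)$ \emph{tight} if all proper subclasses of $\Gamma$ are clear at time $k$ and
\begin{equation}\label{E:blamed}
d_k\leq q_l+\min\{g(k-l),v_{j-l}\} \quad\text{for every empty time } l<k \text{ of } \Gamma.
\end{equation}
We claim that any flow that receives a positive amount in a slot $t\in[i,j)$ lies in a class $\Gamma$ with $(\Gamma,t+1)$ tight.

Walk from the root toward the flow, maintaining the property that the current node's allotment $y$ is at most its $p_j$. If $y$ is at most the sum of the children's total needs, the property passes to the next node. This is the case at the root, and it is not the case at the flow. At the first node where it fails, (\ref{E:total}) gives $0<y\leq o_j$, which implies (\ref{E:blamed}) for $k=t+1$. Each child of that node receives at least its total need, so all proper subclasses are clear. This proves the claim.

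Apply Lemma~\ref{L:cover} to the tight pairs with times in $(i,j]$. We obtain a cascade $\mc{C}$ with
\begin{equation}\label{E:sum}
8cL=\sum_{\Gamma\in\mc{C}}\bigl(d^\Gamma_{k_\Gamma}-d^\Gamma_{i_\Gamma}\bigr).
\end{equation}
Each member $\Gamma$ is clear at time $i_\Gamma$, because either $i_\Gamma=i$ or a larger class is tight at that time.

\emph{Step 3: Bounding one term.} Consider a member whose term in (\ref{E:sum}) is positive, and write $a=i_\Gamma$ and $k=k_\Gamma$. Let $l\leq a$ be an empty time that witnesses (\ref{E:clear}) at time $a$. By (\ref{E:blamed}),
\[
0<d_k-d_a\leq\min\{g(k-l),v_{j-l}\}-\min\{g(a-l),v_{j-l}\}.
\]
So $g(a-l)<v_{j-l}\leq g((j-l)/2)$. It follows that $a-l<(j-l)/2$, and therefore $(j-l)/2<j-a\leq L$. With $z=\min\{k-l,(j-l)/2\}<L$, we have
\[
d_k-d_a\leq g(z)-g(a-l).
\]
Let $u_\Gamma$ attain the maximum in (\ref{E:pace}) at $z$. Since $g(z)>0$, $u_\Gamma<4z<4L$. The corresponding term of (\ref{E:pace}) lies between $0$ and $v_{u_\Gamma}$ and has slope at most $4v_{u_\Gamma}/u_\Gamma$. Since $z-(a-l)\leq k-a$,
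\[
d_k-d_a\leq\alpha_\Gamma v^\Gamma_{u_\Gamma}, \qquad\text{where } \alpha_\Gamma:=\min\{1,\,4(k_\Gamma-i_\Gamma)/u_\Gamma\}.
\]

Discard the members whose terms are zero. The rest still have private flows, and
\begin{equation}\label{E:fractional}
\sum_\Gamma\alpha_\Gamma v^\Gamma_{u_\Gamma}\geq8cL, \qquad\text{while}\qquad \sum_{\Gamma\ni\omega}\alpha_\Gamma u_\Gamma\leq4L \quad\text{for every flow } \omega.
\end{equation}
The second inequality holds because nested members have disjoint intervals in $[i,j)$.

\emph{Step 4: Rounding.} We turn (\ref{E:fractional}) into a cascade by the least-loaded-first argument of \cite{Graham:1966}. For each remaining member $\Gamma$, from larger to smaller, we define a set $A_\Gamma\subseteq[0,1)$ and an integer-valued step function $f_\Gamma$ on $[0,1)$. Let $f$ be the function of the smallest remaining member that properly contains $\Gamma$, or zero if there is none. Choose $A_\Gamma$, of measure $\alpha_\Gamma$, so that no value of $f$ on $A_\Gamma$ exceeds a value of $f$ outside it. Let $f_\Gamma$ be $f+u_\Gamma$ on $A_\Gamma$ and $f$ elsewhere.

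By induction, any two values of $f_\Gamma$ differ by less than $4L$. Indeed, the only differences that change are those between a point in $A_\Gamma$ and a point outside it. Such a difference lies in $(-4L,0]$ for $f$, and it increases by $u_\Gamma<4L$. By (\ref{E:fractional}), the mean of $f_\Gamma$ is at most $4L$. So $f_\Gamma\leq8L-1$ everywhere.

For each $\theta\in[0,1)$, the members with $\theta\in A_\Gamma$, given the times $f_\Gamma(\theta)$, form a cascade on $[0,8L-1)$ in which the interval of $\Gamma$ has length $u_\Gamma$. By (\ref{E:fractional}), the mean of its value over $\theta$ is at least $8cL$. Theorem~\ref{T:recursion} then gives $\lambda_{8L-1}\geq8cL>c(8L-1)$, contradicting (\ref{E:condition}).

\emph{Indivisible tasks.} Simulate the paced scheduler, and serve each flow so that its cumulative service is the ceiling of the simulated one. This never exceeds the arrivals, and it serves fewer than $8c+n$ tasks per slot. Each class receives at least its simulated service, and each simulated empty time is a real one. So the firm guarantees carry over.
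\end{proof}

\section{A Proof for Section~\ref{S:rule}}\label{A:rule}

\begin{proof}[Proof of Theorem~\ref{T:rule}]
\emph{Upper bound in (a).} By induction on the hierarchy, the rule implies that the curves of any pairwise disjoint classes sum to at most $ct$. Consider a cascade on $[0,t)$. Its members that are flows are disjoint, so they contribute at most $ct$. A member that is a group contributes, by subadditivity, at most $v^\Gamma_1$ for each slot of its interval. The groups whose intervals contain a given slot are disjoint, so their values $v_1^\Gamma$ sum to at most $c$. Hence $\lambda_t\leq2ct$ by Theorem~\ref{T:recursion}, and Theorem~\ref{T:main} applies at capacity $2c$.

\emph{Upper bound in (b).} Write $v_z$ for $v_{\lfloor z\rfloor}$. We claim that if at most $\eta$ classes inside $\Gamma$, counting $\Gamma$ itself, contain any one flow, then
\begin{equation}\label{E:harmonic}
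\lambda^\Gamma_t\leq\sum_{m=1}^{\eta}v^\Gamma_{t/m}.
\end{equation}
This is clear for a flow. For a group, $\kappa^\Gamma$ is at most the sum of the children's $\lambda^{\Gamma'}$. So (\ref{E:lambda}), induction, and the rule give
\[
\lambda^\Gamma_t\leq\max_{0\leq k\leq t}\Bigl(v^\Gamma_k+\sum_{m=1}^{\eta-1}v^\Gamma_{(t-k)/m}\Bigr).
\]
Among the $\eta$ numbers $k,\ t-k,\ (t-k)/2,\ \ldots,\ (t-k)/(\eta-1)$, the $m$th largest is at most $t/m$. To see this, note that it is trivial for $m=1$. For $m\geq2$, that number is at most either $(t-k)/m$ or $\min\{k,(t-k)/(m-1)\}$, according to whether $k$ is outside or among the $m$ largest, and both are at most $t/m$. This proves (\ref{E:harmonic}).

Summing (\ref{E:harmonic}) over the top classes, with $\eta=h$, gives $\lambda_t\leq H_hct$. Theorem~\ref{T:paced} now applies with $H_hc$ in place of $c$.

\emph{Lower bounds.} A \emph{chain} with curve $v$ has flows $1,\ldots,h$ and classes $\Gamma_m=\{m,\ldots,h\}$, $m=1,\ldots,h$, each with curve $v$. Its flows $1,\ldots,h-1$ are best-effort. It has depth $h$, each group's curve equals the sum of its children's, and flow $m$ is private to $\Gamma_m$ in any cascade formed from $\Gamma_1,\ldots,\Gamma_h$.

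For (a), take one chain with the subadditive curve $c\min\{t,1\}$, and a separate flow with curve $c(t-1)^+$. The top curves sum to $ct$. On $[0,h)$, give each $\Gamma_m$ one slot in turn, and give the separate flow the whole interval. This cascade has value $hc+(h-1)c$. By Theorems~\ref{T:necessary} and \ref{T:recursion}, the capacity must be at least $(2-1/h)c$.

For (b), let $L=h!$. For each $D=1,\ldots,L$, take a separate chain whose curve is a step of height $c$ and delay $D$. The top curves sum to $c\min\{t,L\}\leq ct$. On $[0,L)$, in chain $D$, give each of the first $\min\{h,\lfloor L/D\rfloor\}$ classes $D$ slots in turn. This cascade has value
\[
c\sum_{D=1}^{L}\min\{h,\lfloor L/D\rfloor\}=c\sum_{m=1}^{h}\lfloor L/m\rfloor=H_hcL,
\]
so the capacity must be at least $H_hc$.
\end{proof}

\end{document}
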